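# Self-averaging of the response function in ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The response function of a residual network measures how its kernel reacts to a change of the input kernel, and its maximum has been proposed as a criterion for choosing the residual scaling $\rho$. It is defined as an average over networks. We ask whether it also describes the one network that is actually drawn. For saturating activations, width $N$ and depth $L$, we prove that it does so up to a sharp threshold $\rho\sqrt L\simeq\gamma^{-1}\ln N$, with an explicit constant $\gamma$. Past the threshold, the response of a single network is Gaussian, has a random sign, and is much larger than its mean. The kernel and the mean response, in contrast, follow the infinite-width theory up to depths polynomial in $N$. As a consequence, the scaling that maximizes the magnitude of one network's output response jumps from order $1/\sqrt L$ to the largest allowed value at a depth of order $(\ln N)^2$.

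## I. Introduction

Skip connections make very deep networks trainable [1], and multiplying the residual branch by a small factor $\rho$ stabilizes them further [2]. Fischer, Dahmen and Helias [3] explain the useful range of $\rho$ through the response function, the derivative of a layer's kernel with respect to the input kernel. They find that the output response has a single maximum, located at $\rho^*\propto1/\sqrt L$.

Their response function is an average over the network prior, and their layer-by-layer comparison with simulations averages over $10^3$ initializations. Training, however, starts from one initialization. It is therefore natural to ask when the response is *self-averaging*, meaning that a typical network has the average response, and whether a single network has the same optimal scaling as the ensemble.

One line of work controls finite-size effects when the effective depth $T=\rho^2L$ is bounded. Hayou and Yang [4] and Hayou [5] prove concentration of the kernel in this regime. Kawase and Ota [6] compute its $1/N$ corrections under closure assumptions. A second line lets depth grow with width, and finds corrections governed by $L/N$ in critical feed-forward networks [7] and in ReLU ResNets [8]. A third line works at infinite width. There, squared gradients in saturating ResNets grow as $\exp(\mathrm{const}\cdot\sqrt L)$, as found by Yang and Schoenholz [9] and, for the present architecture with $\phi=\mathrm{erf}$, by Doshi, He and Gromov [10].

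We show that this growth destroys self-averaging of the response long before $L/N$ becomes appreciable. Specifically:

- we prove that the response function of [3] is the mean response of the finite network up to $T=N^{c_0}$, for some $c_0>0$;
- we prove a central limit theorem for the response of a single network in the same range, for diagonal and off-diagonal entries of the hidden and output kernels;
- we locate the loss of self-averaging at $\gamma\sqrt T\simeq\ln N$, and determine the $\ln\ln N$ correction for diagonal entries;
- we show that the optimal scaling of a single network jumps when $\gamma\sqrt L$ passes $\ln N$;
- we give an exact formula for the mean hidden response in the limit of infinite depth, valid at every width.

Section II derives the mean and the fluctuations of the response. Section III applies them to self-averaging and optimal scaling. The technical estimates are proved in the appendices.

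## II. Response of a single residual network

We use the architecture of [3],

$$
h^{(0)}=W^{\rm in}x+b^{\rm in},\qquad h^{(l)}=h^{(l-1)}+\rho\big[W^{(l)}\phi(h^{(l-1)})+b^{(l)}\big],\quad l=1,\dots,L, \tag{1}
$$

with $h^{(l)}\in\mathbb R^N$, $0<\rho\le1$, and a linear readout of $\phi(h^{(L)})$. All parameters are independent centered Gaussians. Residual weights have variance $\sigma_w^2/N>0$ and residual biases have variance $\sigma_b^2\ge0$. The readin variances are fixed, and that of $W^{\rm in}$ is positive. The activation $\phi$ is odd and nondecreasing, $\phi(\infty)=1$, and $\phi'$ is a Schwartz function. Examples are erf and tanh.

Fix linearly independent inputs $x_1,x_2$. A neuron then carries two signals $h=(h_1,h_2)$, whose covariance $K_0$ in layer $0$ is positive definite. We perturb $x_1\to x_1+\epsilon u$ and call $v=\partial_\epsilon h_1|_{\epsilon=0}$ the tangent. The state of neuron $i$ in layer $l$ is $X_i^{(l)}=(h_1,h_2,v)$. We abbreviate $\phi_\alpha=\phi(h_\alpha)$ and distinguish two averages:

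$$
[f]_l=\frac1N\sum_{i=1}^N f(X_i^{(l)}),\qquad \langle f\rangle_S=\text{mean of }f\text{ under }\mathcal N(0,S).
$$

The kernel entries of a single network are the averages $[\omega]_L$ for four functions $\omega$.

| Kernel entry | $\omega$ | $p=\partial\omega/\partial h_1$ |
|---|---|---|
| hidden, diagonal | $h_1^2$ | $2h_1$ |
| hidden, off-diagonal | $h_1h_2$ | $h_2$ |
| output, diagonal | $\phi_1^2$ | $2\phi_1\phi_1'$ |
| output, off-diagonal | $\phi_1\phi_2$ | $\phi_1'\phi_2$ |

For diagonal entries we choose $u$ such that $\partial_\epsilon K_{0,11}=1$. For off-diagonal entries we choose it such that $\partial_\epsilon K_{0,11}=0$ and $\partial_\epsilon K_{0,12}=1$. With $K_l$ the infinite-width (NNGP) kernel, define

$$
\hat\chi=\partial_\epsilon[\omega]_L=[vp]_L,\qquad \chi=\partial_\epsilon\langle\omega\rangle_{K_L}. \tag{2}
$$

Thus $\hat\chi$ is the response at fixed weights. Up to the constant factors $N/d_{\rm in}$ and $\sigma^2_{w,\rm out}$, $\chi$ is the response function $\chi^{(L)}$ or $\chi^{\rm out}$ of [3].

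We set $T=\rho^2L$, $t_l=1+\rho^2l$, $t=t_L$, $g=\sigma_w^2+\sigma_b^2$, and

$$
(I_0,I_1,I_2)=\int\frac{dh}{\sqrt{2\pi}}\,\big(1-\phi^2,\ \phi'^2,\ \phi^2\phi'^2\big),\qquad
\gamma=\frac{2\sigma_w^2I_1}{\sqrt g},\qquad
\kappa=\frac{\sigma_w^4I_0I_1}{g^2}-\frac{\rho^2\gamma^2}{8}. \tag{3}
$$

For erf, $I_0=I_1=2/\pi$. Positive constants $c,C$ may change from line to line. They depend on $\phi$, the variances, the inputs and $u$, but never on $N$, $L$, $\rho$ or the order $q$ of a norm $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The exponent $c_0>0$ is chosen small enough in terms of these constants. For matrices, $|\cdot|$ is the operator norm.

### A. Gaussian averages yield NNGP and response function

Given layers $0,\dots,l$, the increments $X_i^{(l+1)}-X_i^{(l)}$ are independent centered Gaussians with common covariance $\rho^2[\Psi]_l$, where

$$
\Psi(X)=\sigma_w^2\,\Phi\Phi^{\mathsf T}+\sigma_b^2\,(1,1,0)^{\mathsf T}(1,1,0),\qquad \Phi=(\phi_1,\phi_2,\phi_1'v)^{\mathsf T}. \tag{4}
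$$

We compare the covariance accumulated by the network with its deterministic counterpart:

$$
\Sigma_{l+1}=\Sigma_l+\rho^2[\Psi]_l,\qquad S_{l+1}=S_l+\rho^2\langle\Psi\rangle_{S_l},\qquad \Sigma_0=S_0=\operatorname{Cov}X_i^{(0)}. \tag{5}
$$

Both sequences increase in the positive semidefinite order. Write $S_l=\begin{pmatrix}K_l&R_l\\R_l^{\mathsf T}&Q_l\end{pmatrix}$ and $k_l=K_{l,11}$. The block $K_l$ obeys the NNGP recursion, and $Q_l\ge Q_0>0$ is the variance of the tangent. Gaussian integration by parts gives

$$
R_{l+1}=\big(1+\rho^2A(K_l)\big)R_l,\qquad Q_{l+1}=\big(1+\rho^2a(k_l)\big)Q_l+2\rho^2a'(k_l)R_{l,1}^2, \tag{6}
$$

where $A_{\alpha\beta}(K)=\sigma_w^2\langle\partial_\beta(\phi_\alpha\phi_1')\rangle_K$ and $a(k)=\sigma_w^2\langle\phi'^2\rangle_k$.

Price's theorem states that the derivative of $K\mapsto\langle f\rangle_K$ in direction $M$ is $\frac12\sum M_{\alpha\beta}\langle\partial_\alpha\partial_\beta f\rangle_K$. Suppose that $\partial_\epsilon K_{l,11}=2R_{l,1}$ and $\partial_\epsilon K_{l,12}=R_{l,2}$, as is the case for $l=0$. Then, for functions $f(h)$,

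$$
\partial_\epsilon\langle f\rangle_{K_l}=R_l\cdot\langle\nabla\partial_1f\rangle_{K_l}=\langle v\,\partial_1f\rangle_{S_l}. \tag{7}
$$

Taking $f=\phi_\alpha\phi_\beta$ carries the supposition to layer $l+1$. Hence (7) holds in every layer, and $\chi=\langle vp\rangle_{S_L}$.

Let $B_l$ be the derivative of $K\mapsto\sigma_w^2(\langle\phi_\alpha\phi_\beta\rangle_K)_{\alpha\beta}$ at $K_l$. Appendix A shows that perturbations of the kernel grow at most polynomially:

$$
\Big|\prod_{j\le n<l}(1+\rho^2B_n)\Big|+\Big|\prod_{j\le n<l}\big(1+\rho^2A(K_n)\big)\Big|\le C\Big(\frac{t_l}{t_j}\Big)^C,\qquad |R_l|\le Ct_l^C,\qquad |R_{l,1}|\le C. \tag{8}
$$

The response functions are positive, with

$$
\chi\asymp1\ \text{(hidden diagonal)},\qquad \chi\asymp t^{-3/2}\ \text{(output diagonal)},\qquad c/t\le\chi\le Ct^C\ \text{(off-diagonal)}. \tag{9}
$$

The tangent grows much faster:

$$
\ln Q_l=\gamma\sqrt{t_l}+\kappa\ln t_l+O(1),\qquad \prod_{j\le n<l}\big(1+\rho^2a(k_n)\big)\asymp\frac{Q_l}{Q_j}. \tag{10}
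$$

The leading term in (10) is the law found in [9,10]. Finally, as $T\to\infty$ and in the order of the table,

$$
\langle p^2\rangle_{K_L}\sim\quad 4gT,\qquad gT,\qquad \frac{4I_2}{\sqrt{gT}},\qquad \frac{I_1}{\sqrt{gT}}. \tag{11}
$$

### B. Completing the covariance yields independent neurons

If neurons were independent, (2) and (10) would give fluctuations of order $\sqrt{Q_L/N}$, up to powers of $t$. A Grönwall comparison with independent trajectories does not justify this. It amplifies errors by $e^{C\sqrt T}$, which is a power of $N$ at the depths of interest. We instead add a small amount of noise that makes the neurons exactly independent.

Fix a layer $l$ and define

$$
\delta=N^{-2/5},\qquad D_l=\operatorname{diag}(1,1,Q_l^{-1/2}),\qquad S_l^+=S_l+\delta D_l^{-2},\qquad \Omega_l=\big\{|D_l(\Sigma_l-S_l)D_l|\le\delta\big\}.
$$

Let $\tau$ be the last layer $j\le l$ with $\Sigma_j\preceq S_l^+$. It is a stopping time, because $\Sigma_j$ increases and $\Sigma_{j+1}$ is known at layer $j$. On $\Omega_l$ we have $\tau=l$. With independent standard Gaussian vectors $\zeta_i$, independent also of the network, set

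$$
Y_i=X_i^{(\tau)}+(S_l^+-\Sigma_\tau)^{1/2}\zeta_i. \tag{12}
$$

For any $\eta_1,\dots,\eta_N\in\mathbb R^3$, conditional Gaussianity implies that

$$
Z_j=\exp\sum_i\Big(\mathrm i\,\eta_i\cdot X_i^{(j)}-\tfrac12\eta_i^{\mathsf T}(S_l^+-\Sigma_j)\eta_i\Big),
$$

stopped at $\tau$, is a bounded martingale. Conditionally on layer $0$, the joint characteristic function of the $Y_i$ is therefore $\mathbb E[Z_\tau\mid X^{(0)}]=Z_0$. So the vectors $Y_i-X_i^{(0)}$ are i.i.d. $\mathcal N(0,S_l^+-S_0)$ and independent of layer $0$. In particular, **the $Y_i$ are exactly i.i.d. $\mathcal N(0,S_l^+)$.**

For a function $f$ of the rescaled state $z=D_lX=(h_1,h_2,w)$, define

$$
d_l(f)=[f\circ D_l]_l-\langle f\circ D_l\rangle_{\Sigma_l},\qquad U_l(f)=\frac1N\sum_if(D_lY_i)-\langle f\circ D_l\rangle_{S_l^+}.
$$

The first quantity is the sampling error of the network. The second is a centered average of independent variables. Suppose that $f$ and its derivatives up to order four are bounded by $C(1+|z|^2)$. This covers $\omega$, $wp$, $w^2$ and the entries of $\Psi$. Appendix B proves, for all $q\ge2$,

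$$
\|U_l(f)\|_q\le Cq^{3/2}t_lN^{-1/2},\qquad \big\|1_{\Omega_l}\big(d_l(f)-U_l(f)\big)\big\|_q\le Cq^3t_lN^{-7/10}. \tag{13}
$$

Let $\Omega=\bigcap_{l\le L}\Omega_l$, and denote the blocks of $\Sigma_l-S_l$ by $\Delta K_l,\Delta R_l,\Delta Q_l$. Appendix C propagates the sampling errors through (5) and obtains

$$
\mathbb P(\Omega^c)\le\big(Cq^3t^CN^{-1/10}\big)^q,\qquad \|1_\Omega D_l(\Sigma_l-S_l)D_l\|_q\le Cq^3t^CN^{-1/2}. \tag{14}
$$

For $T\le N^{c_0}$ it also gives the finer bound

$$
\|1_\Omega\,\Delta R_L\|_2\le Ct^{1/4}\sqrt{Q_L/N}. \tag{15}
$$

In this range, (14) with $q=80$ yields $\mathbb P(\Omega^c)\le CN^{-4}$.

### C. Ensemble average recovers the response function

Let $T\le N^{c_0}$. To compute the mean without meeting the large tangent, we move the derivative onto the distribution of layer $0$. Let $s$ be the $\epsilon$-derivative of the logarithm of the joint density of the $N$ pairs $h_i^{(0)}$. Then $\mathbb Es=0$, $\|s\|_2\le C\sqrt N$, and

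$$
\mathbb E\hat\chi=\partial_\epsilon\mathbb E[\omega]_L=\mathbb E\big([\omega]_L\,s\big). \tag{16}
$$

Differentiation under the expectation is allowed because $\partial_\epsilon[\omega]_L$ is bounded by a polynomial in the Gaussian parameters.

Let $\Psi_{hh}$ be the upper left $2\times2$ block of $\Psi$, and let $J$ be the derivative of $K\mapsto\langle\omega\rangle_K$ at $K_L$. Define the linearized deviation by

$$
\Lambda_{l+1}=(1+\rho^2B_l)\Lambda_l+\rho^2U_l(\Psi_{hh}),\qquad\Lambda_0=0.
$$

On $\Omega$, the deviation $\Delta K_l$ obeys the same recursion with $U_l$ replaced by $d_l+O(\delta^2)$. Moreover $[\omega]_L=\langle\omega\rangle_{K_L+\Delta K_L}+d_L(\omega)$. Equations (8) and (13) thus give

$$
[\omega]_L=\langle\omega\rangle_{K_L}+J\Lambda_L+U_L(\omega)+\mathcal R,\qquad\|\mathcal R\|_2\le Ct^CN^{-7/10}. \tag{17}
$$

To bound $\mathcal R$ on $\Omega^c$, note that every other term in (17) has fourth-moment norm at most $Ct^C$. For $[\omega]_L$ this holds because the signals have conditionally Gaussian increments of variance at most $\rho^2g$. Hölder's inequality then bounds the contribution of $\Omega^c$ by $Ct^C/N$.

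Write $\dot K_l=\partial_\epsilon K_l$. The signal part of $Y_i$ is $h_i^{(0)}$ plus an independent Gaussian of covariance $K_l+\delta I-K_0$. For a function $f(h)$, the correlation $\mathbb E[U_l(f)s]$ is therefore exactly the derivative of $\langle f\rangle_K$ at $K_l+\delta I$ in direction $\dot K_0$. Hence

$$
\mathbb E[U_l(\Psi_{hh})s]=B_l\dot K_0+O(\delta),\qquad \mathbb E[U_L(\omega)s]=J\dot K_0+O(\delta).
$$

It follows that $M_l=\dot K_0+\mathbb E[\Lambda_ls]$ satisfies $M_{l+1}=(1+\rho^2B_l)M_l+O(\rho^2\delta)$. Without the error term this is the recursion of $\dot K_l$, so $M_L=\dot K_L+O(t^C\delta)$. Inserting (17) into (16) gives

$$
\mathbb E\hat\chi=J\dot K_L+O(t^CN^{-1/5})=\chi+O(t^CN^{-1/5}).
$$

Combining this with (9), (13) and (17), we obtain the first result.

**Result 1 (kernel and mean response).** *Uniformly in $\rho\le1$ and $T\le N^{c_0}$, for all four kernel entries,*

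$$
\big\|[\omega]_L-\langle\omega\rangle_{K_L}\big\|_2\le Ct^CN^{-1/2},\qquad \Big|\frac{\mathbb E\hat\chi}{\chi}-1\Big|\le CN^{-1/6}. \tag{18}
$$

### D. Growth of the tangent yields Gaussian fluctuations

By definition, $\hat\chi-\chi=\sqrt{Q_L}\,d_L(wp)+\langle vp\rangle_{\Sigma_L}-\langle vp\rangle_{S_L}$. Since $\langle vp\rangle_S=R\cdot\langle\nabla p\rangle_K$, on $\Omega$ this becomes

$$
\hat\chi-\chi=\sqrt{Q_L}\,d_L(wp)+\Delta R_L\cdot\langle\nabla p\rangle_{K_L}+O\big(t^C|\Delta K_L|+\delta^2\sqrt{Q_L}\big). \tag{19}
$$

Equations (13) and (14) immediately give

$$
\|1_\Omega(\hat\chi-\chi)\|_q\le Cq^3t^C\sqrt{Q_L/N}. \tag{20}
$$

Now let $N,T\to\infty$ with $T\le N^{c_0}$, and set $V=Q_L\langle p^2\rangle_{K_L}$. We compare the terms of (19) with $\sqrt{V/N}$.

The last term is negligible by (14), because $Q_L$ grows faster than any power of $t$. In the second term, $|\langle\nabla p\rangle_{K_L}|$ is bounded for hidden entries, and is at most $C/t$ for output entries by (A1). By (11) and (15), the relative size of this term is $O(t^{-1/4})$ and $O(t^{-1/2})$, respectively.

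In the first term, (13) allows us to replace $d_L$ by the independent average $U_L$. Its summands $wp$ have mean $O(t^C/\sqrt{Q_L})$ and second moment

$$
(1+\delta)\langle p^2\rangle_{K_L+\delta I}+O(t^C/Q_L)\sim\langle p^2\rangle_{K_L}\ge ct^{-1/2}.
$$

Their fourth moment is at most $Ct^2$. The Lyapunov ratio is thus $O(t^3/N)\to0$, and the central limit theorem for independent variables applies.

**Result 2 (response of one network).** *If $N,T\to\infty$ with $\rho\le1$ and $T\le N^{c_0}$, then for all four kernel entries*

$$
\frac{\hat\chi-\chi}{\sqrt{V/N}}\ \Longrightarrow\ \mathcal N(0,1),\qquad V=Q_L\langle p^2\rangle_{K_L}. \tag{21}
$$

## III. Self-averaging and optimal scaling in residual networks

### A. Threshold for self-averaging

By (21), the relative fluctuations are governed by $r=V/(N\chi^2)$. Equations (9)–(11) give $\ln r=\gamma\sqrt T-\ln N+O(\ln 2t)$ for all four entries. For diagonal entries they give more precisely

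$$
\ln r=\gamma\sqrt T+(\kappa+\nu)\ln t-\ln N+O(1),
$$

with $\nu=1$ for the hidden kernel and $\nu=5/2$ for the output kernel. When $\sqrt T\asymp\ln N$, we may replace $\ln t$ by $2\ln\ln N$. When $\gamma\sqrt T/\ln N$ lies outside $[\frac12,2]$, the term $\gamma\sqrt T-\ln N$ dominates either way. Along subsequences with bounded $T$, we have $r\to0$, and (20) shows that $\hat\chi/\chi\to1$. This proves the following criterion.

**Result 3 (threshold).** *Let $N\to\infty$ with $\rho\le1$ and $T\le N^{c_0}$.*

1. *$\hat\chi/\chi\to1$ in probability if and only if $r\to0$. This holds whenever $\limsup\gamma\rho\sqrt L/\ln N<1$.*
2. *If $r\to r_\infty\in(0,\infty)$, then $\hat\chi/\chi\Rightarrow\mathcal N(1,r_\infty)$.*
3. *If $r\to\infty$, then $|\hat\chi|/\chi\to\infty$ in probability and $\mathbb P(\hat\chi<0)\to\frac12$. This holds whenever $\liminf\gamma\rho\sqrt L/\ln N>1$.*

*For diagonal entries, the response is self-averaging if and only if*

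$$
\gamma\rho\sqrt L-\ln N+2(\kappa+\nu)\ln\ln N\to-\infty. \tag{22}
$$

For erf with $\sigma_w^2=1.25$ and $\sigma_b^2=0.05$, as used in [3], we have $\gamma\approx1.40$. At $\rho=1$, the leading-order threshold $(\ln N/\gamma)^2$ is about $20$ layers for $N=500$, and about $100$ layers for $N=10^6$.

The failure concerns the derivative, and a coarse finite difference avoids it. The kernel bound in (18) is uniform for $x_1$ in a small neighborhood. Differentiating the NNGP recursion twice and using (8) gives $\partial_\epsilon^2\langle\omega\rangle_{K_L}=O(t^C)$. A difference quotient of a single network with step $\epsilon$ therefore has root-mean-square error $O(t^C(\epsilon+N^{-1/2}/\epsilon))$. The step $\epsilon=N^{-1/4}$ recovers $\chi$ throughout $T\le N^{c_0}$, even where the exact derivative has a random sign.

### B. Optimal scaling of a single network

We now keep one draw of the parameters fixed, vary $\rho\in[0,1]$, and consider the diagonal output response. By (9), its infinite-width value is $\chi\asymp(1+\rho^2L)^{-3/2}$. Every maximizer of $\chi$ is thus $O(1/\sqrt L)$.

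For erf the maximizer can be found exactly at large depth. Let $F(k)=\langle\phi^2\rangle_k$ and $G=\sigma_w^2F+\sigma_b^2$. As $L\to\infty$, uniformly for bounded $T$, the kernel converges to the solution of $dk/dT=G(k)$. The hidden response $\prod_l(1+\rho^2G'(k_l))$ converges to $G(k(T))/G(k_0)$, and the output response carries the additional factor $F'(k(T))$. For erf, $F(k)=\frac2\pi\arcsin\frac{2k}{1+2k}$, which gives

$$
(F'G)'=F'^2\Big(\sigma_w^2-\pi\,\frac{1+3k}{\sqrt{1+4k}}\,G(k)\Big). \tag{23}
$$

The bracket is strictly decreasing, so the maximum is unique. It lies at $T_*=\int_{k_0}^{k_*}dk/G(k)$ if the bracket has a zero $k_*>k_0$, and at $T_*=0$ otherwise. For the parameters above, $k_*\approx0.25$, in agreement with the estimate $1/4$ in [3].

To treat a single network we need (20) for all $\rho$ simultaneously. Appendix D shows that for $L\le N^{c_0}$, with probability tending to one,

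$$
|\hat\chi(\rho)-\chi(\rho)|\le(L+\ln N)^C\,N^{-1/2}\,e^{\gamma\rho\sqrt L/2}\qquad\text{for all }\rho\in[0,1]. \tag{24}
$$

If $\limsup\gamma\sqrt L/\ln N<1$, the right side vanishes uniformly, while $\max_\rho\chi\ge F'(k_0)>0$. The network then reproduces the whole theoretical curve, including its peak.

If $\liminf\gamma\sqrt L/\ln N>1$, then $\Xi=N^{-1/2}e^{\gamma\sqrt L/2}$ is at least $e^{c\sqrt L}$. Result 2 gives $|\hat\chi(1)|\ge L^{-C}\Xi$ with probability tending to one. For fixed $\eta>0$ and all $\rho\le1-\eta$, (24) gives the smaller bound $|\hat\chi(\rho)|\le C+L^C\,\Xi\,e^{-\gamma\eta\sqrt L/2}$. The maximum therefore moves to the end of the interval.

**Result 4 (jump of the optimal scaling).** *Let $N\to\infty$ with $1\le L\le N^{c_0}$, and let $\hat\rho$ maximize $|\hat\chi(\rho)|$ over $[0,1]$ for the diagonal output response. The following limits hold in probability.*

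1. *If $\limsup\gamma\sqrt L/\ln N<1$, then $\chi(\hat\rho)/\max_\rho\chi\to1$, and so $\hat\rho=O(1/\sqrt L)$. For erf and $L\to\infty$, moreover, $\hat\rho^2L\to T_*$.*
2. *If $\liminf\gamma\sqrt L/\ln N>1$, then $\hat\rho\to1$ and $\chi(\hat\rho)/\max_\rho\chi\to0$.*

In the second case, the peak found in [3] survives in each network as a local one, by (24). It also remains the global peak of the ensemble mean, by Result 1.

### C. Behavior at arbitrary depth

For the hidden diagonal response with $\sigma_b>0$, two statements extend beyond $T=N^{c_0}$. Both are proved in Appendix E.

First, self-averaging does not return. If $\rho$ is fixed, $N\to\infty$ and $T\ge N^{c_0}$, then $|\hat\chi|\to\infty$ in probability. For fixed $\rho$, criterion (22) therefore holds with no upper bound on the depth.

Second, the mean has a closed form in the limit $L\to\infty$ with $\rho^2=T/L$. The signal $\mathbf h\in\mathbb R^N$ of one input then becomes a diffusion, as in [11]:

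$$
d\mathbf h=\hat G(\mathbf h)^{1/2}\,d\mathbf B,\qquad \hat G(\mathbf h)=\sigma_b^2+\frac{\sigma_w^2}{N}|\phi(\mathbf h)|^2,\qquad \mathbf h_0\sim\mathcal N(0,k_0I).
$$

At every width $N$ and every $T$,

$$
\lim_{L\to\infty}\mathbb E\hat\chi=\mathbb E\,\frac{\hat G(\mathbf h_T)}{\hat G(\mathbf h_0)}. \tag{25}
$$

The mean response is thus the mean ratio of the last residual kernel to the first, and it always lies between $\sigma_b^2/g$ and $g/\sigma_b^2$. As $N\to\infty$, it converges to the infinite-width value $G(k(T))/G(k_0)$ uniformly over all $T\ge0$.

## IV. Discussion

The response function of a saturating ResNet is an average of $N$ neuronal contributions of either sign. Their size grows as $e^{\gamma\sqrt T/2}$, while their mean changes only polynomially. A single network achieves the required cancellation only until the contributions reach order $\sqrt N$. This is why the response loses self-averaging at $T\simeq(\ln N/\gamma)^2$, while the kernel still concentrates. The scaling $\rho\propto1/\sqrt L$ lies on the safe side of the threshold at every depth, and it can be exceeded by at most a factor of order $\ln N$.

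*Limitations.* The results concern Gaussian networks at initialization. Apart from (25), the finite-size statements are asymptotic in $N$, and the numerical thresholds above are leading-order evaluations, not simulations. We have not optimized $c_0$ or the rate in (18). Beyond $T=N^{c_0}$ we treat only the hidden diagonal response, and its mean only in the limit of infinite depth. The form of the activation matters: in a ReLU network without biases, homogeneity makes the response to a rescaling of the input proportional to the kernel itself.

*Related works.* The infinite-width recursion for $\chi$ is due to [3], and the leading growth of $Q_l$ to [9,10]. The closest finite-size results [4–6] concern the kernel at bounded $T$, where the threshold is never reached. The conditional Gaussian law (4), without the tangent, is also the starting point of [6]. For feed-forward networks near criticality, Caesar [12] separates typical from mean propagation of distances; there the two rates differ at order $1/N$ per layer. To our knowledge, the limit law (21), the threshold (22) and the jump of the optimal scaling have not appeared before.

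The coexistence of unstable trajectories with a regular mean response is the subject of van Kampen's objection to linear response theory, reviewed in [13]. Wormell and Gottwald [14] study linear response of macroscopic observables in large coupled systems, and Metz et al. [15] describe the large variance of pathwise gradients in chaotic models. Identity (16) is the standard fluctuation-response relation [13]. Completing a random variance to a deterministic one is a classical device in martingale limit theory, used for example by Bolthausen [16]. In (12) it gives exact independence because all neurons share the same covariance.

*Outlook.* The construction (12) uses only that increments are conditionally Gaussian with a common covariance, so it also applies to more inputs and higher derivatives. Two questions remain open: the limit law of the response once $T$ is comparable to $N$, and whether the loss of self-averaging limits trainability.

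## Appendix A: Infinite-width asymptotics

**Nondegeneracy of the kernel.** The function $F(k)=\langle\phi^2\rangle_k$ is at most one and has $F'(k)=\langle h\phi\phi'\rangle_k/k>0$. Both diagonal entries of $K_l$ are therefore of order $t_l$. Let $\lambda_l\ge\lambda_0>0$ be the smallest eigenvalue of $K_l$, and choose $b$ with $\phi(b)=\frac12$.

Under $\mathcal N(0,K_l)$, the event $h_1\in[b,b+\sqrt{\lambda_l}]$ has probability at least $c\sqrt{\lambda_l/t_l}$. Given such an $h_1$, the signal $h_2$ has mean $O(\sqrt{\lambda_l})$ and variance at least $\lambda_l$. Each of the events $h_2\ge b$ and $h_2\le-b$ thus has conditional probability at least $c$. For any unit vector $\xi$, on one of these two events $|\xi_1\phi_1+\xi_2\phi_2|\ge\frac12$. Hence

$$
\lambda_{l+1}\ge\lambda_l+c_1\rho^2\sqrt{\lambda_l/t_l},
$$

and induction gives $\lambda_l\ge\min(\lambda_0,c_1^2)\,t_l$. Moving two derivatives onto the Gaussian density now shows

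$$
|\langle\partial_\alpha\partial_\beta f\rangle_{K_l}|\le C\sup|f|/t_l. \tag{A1}
$$

The entries of $B_l$ and $A(K_l)$ are averages of second derivatives of the bounded functions $\phi_\alpha\phi_\beta$. They are thus $O(1/t_l)$, which gives the first two bounds in (8).

**Size of the response.** For a Schwartz function $f$, expanding the Gaussian density gives

$$
\langle f\rangle_k=\frac{\int f}{\sqrt{2\pi k}}+O(k^{-3/2}),\qquad \partial_k\langle f\rangle_k=-\frac{\int f}{2\sqrt{2\pi}\,k^{3/2}}+O(k^{-5/2}). \tag{A2}
$$

With $f=1-\phi^2$ we get $F'(k_l)\asymp t_l^{-3/2}$. By (6), $R_{l+1,1}=(1+\rho^2\sigma_w^2F'(k_l))R_{l,1}$, and the product of these factors lies in $[1,C]$. This bounds $R_{l,1}$. It also gives the diagonal cases of (9), where $\chi=2R_{L,1}$ or $\chi=2F'(k_L)R_{L,1}$.

In the off-diagonal cases, $R_{l,1}=0$ and $R_{l+1,2}=(1+\rho^2\sigma_w^2\langle\phi_1'\phi_2'\rangle_{K_l})R_{l,2}$. Both eigenvalues of $K_l$ are of order $t_l$, so $\langle\phi_1'\phi_2'\rangle_{K_l}\asymp1/t_l$. Since $\chi=R_{L,2}$ or $\chi=\langle\phi_1'\phi_2'\rangle_{K_L}R_{L,2}$, the rest of (9) follows.

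**Growth of the tangent.** By (A2), $k_{l+1}=k_l+\rho^2\big(g-\sigma_w^2I_0k_l^{-1/2}+O(t_l^{-3/2})\big)$. Summing once gives $k_l=gt_l+O(\sqrt{t_l})$. Reinserting this gives

$$
k_l=gt_l-2\sigma_w^2I_0\sqrt{t_l/g}+O(\ln2t_l).
$$

Applying (A2) to $\phi'^2$ and expanding the logarithm, we find

$$
\ln\big(1+\rho^2a(k_l)\big)=\rho^2\Big(\frac{\gamma}{2\sqrt{t_l}}+\frac{\kappa}{t_l}+O\big(t_l^{-3/2}\ln2t_l\big)\Big).
$$

By (6), $Q_{l+1}/Q_l$ differs from $1+\rho^2a(k_l)$ by $O(\rho^2t_l^{-3/2})$. Both numbers are at least one, so their logarithms differ by no more than this. Summation over $l$ proves (10), uniformly in $\rho\le1$.

Equation (11) follows from $K_{L,\alpha\alpha}\sim gT$ and (A2). For its last entry we also use $\langle\phi_1'^2(1-\phi_2^2)\rangle_{K_L}=O(1/t)$.

## Appendix B: Comparison with independent neurons

We use the Marcinkiewicz–Zygmund inequality in the following form: for independent centered variables and $q\ge2$,

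$$
\Big\|\sum_i\xi_i\Big\|_q\le C\sqrt q\,\Big(\sum_i\|\xi_i\|_q^2\Big)^{1/2}. \tag{B1}
$$

Let $m(z)=1+|z|^2$. The Gaussian vector $D_lY_i$ has total variance at most $Ct_l$, so $\|m(D_lY_i)\|_q\le Cqt_l$. The first bound in (13) follows, and it needs only $|f|\le Cm$.

On $\Omega_l$ put $z_i=D_lX_i^{(l)}$ and $H=D_l(S_l^+-\Sigma_l)D_l$. Then $0\preceq H\preceq2\delta I$. Given the network, the $D_lY_i$ are independent with laws $\mathcal N(z_i,H)$. Jensen's inequality gives

$$
\|1_{\Omega_l}m(z_i)\|_q\le Cqt_l,\qquad 1_{\Omega_l}\langle m\circ D_l\rangle_{\Sigma_l}\le Ct_l. \tag{B2}
$$

Let $P_H$ denote convolution with $\mathcal N(0,H)$. Gaussian covariances add, so on $\Omega_l$ the average over the auxiliary noise is

$$
\mathbb E_\zeta U_l(f)=d_l(P_Hf). \tag{B3}
$$

Furthermore, $|f(z+H^{1/2}\zeta)-f(z)|\le C\sqrt\delta\,(1+|\zeta|^3)\,m(z)$. Applying (B1) conditionally on the network, and then (B2), yields

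$$
\big\|1_{\Omega_l}\big(U_l(f)-d_l(P_Hf)\big)\big\|_q\le Cq^3t_l\sqrt{\delta/N}=Cq^3t_lN^{-7/10}. \tag{B4}
$$

It remains to remove $P_H$. For each second derivative $f_{ab}$ of $f$, Taylor's theorem gives $|P_Hf_{ab}-f_{ab}|\le C\delta m$. Using (B2), and (B3) for $f_{ab}$,

$$
\|1_{\Omega_l}d_l(f_{ab})\|_q\le\|U_l(f_{ab})\|_q+Cqt_l\delta\le Cq^{3/2}t_l\delta.
$$

At the next order, $|P_Hf-f-\frac12\sum_{ab}H_{ab}f_{ab}|\le C\delta^2m$. Since $d_l$ is linear and $|H|\le2\delta$,

$$
\big\|1_{\Omega_l}\big(d_l(P_Hf)-d_l(f)\big)\big\|_q\le Cq^{3/2}t_l\delta^2.
$$

Together with (B4) and $\delta^2=N^{-4/5}$, this proves (13).

## Appendix C: Propagation of deviations

The identity $D_l\Psi(X)D_l=\Psi(D_lX)$ shows that $D_l([\Psi]_l-\langle\Psi\rangle_{\Sigma_l})D_l=d_l(\Psi)$. By Price's theorem, the functions $\langle\phi_\alpha\phi_\beta\rangle_K$, $A(K)$ and $a(k)$ have bounded derivatives of all orders on the positive semidefinite cone. Subtracting the two recursions in (5), and using (6) and (8), we obtain on $\Omega_l$

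$$
\begin{aligned}
\Delta K_{l+1}&=(1+\rho^2B_l)\Delta K_l+\rho^2\big(d_l(\Psi_{hh})+O(\delta^2)\big),\\
\Delta R_{l+1}&=(1+\rho^2A(K_l))\Delta R_l+\rho^2\sqrt{Q_l}\big(d_l(\Psi_{hv})+O(\delta^2)\big)+O\big(\rho^2t^C|\Delta K_l|\big),\\
\Delta Q_{l+1}&=(1+\rho^2a(k_l))\Delta Q_l+\rho^2Q_l\Big(d_l(\Psi_{vv})+O\big(|\Delta K_l|+|\Delta R_l|/\sqrt{Q_l}\big)\Big).
\end{aligned}\tag{C1}
$$

Here $\Psi_{hv}$ and $\Psi_{vv}$ are the remaining blocks of $\Psi$. Define the total error

$$
\mathcal E=\rho^2\sum_{j<L}1_{\Omega_j}\big(|d_j(\Psi)|+\delta^2\big).
$$

By (13), $\|\mathcal E\|_q\le Cq^3t^2N^{-1/2}$.

The system (C1) is triangular and starts from zero. We solve its first two lines using (8) and the monotonicity of $Q_l$. We solve the third using (10), whose amplification factor cancels upon division by $Q_l$. On $\Omega_0\cap\dots\cap\Omega_{l-1}$ this gives

$$
|D_l(\Sigma_l-S_l)D_l|\le Ct^C\mathcal E.
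$$

The event $\Omega_0$ always holds. By induction, $\Omega$ holds whenever $Ct^C\mathcal E\le\delta$. Markov's inequality and the bound on $\|\mathcal E\|_q$ now prove (14).

For (15) we use that few neurons are unsaturated. Under the law of $D_jY_i$, each entry of $\Psi_{hv}$ has second moment at most

$$
\sigma_w^4\langle\phi_1'^2w^2\rangle=\sigma_w^2\Big((1+\delta)\,a(k_j+\delta)+2a'(k_j+\delta)\frac{R_{j,1}^2}{Q_j}\Big)\le Ct_j^{-1/2}.
$$

For $T\le N^{c_0}$, (13) therefore gives $\|1_{\Omega_j}d_j(\Psi_{hv})\|_2+\delta^2\le Ct_j^{-1/4}N^{-1/2}$. The second line of (C1) yields

$$
\|1_\Omega\Delta R_L\|_2\le\frac C{\sqrt N}\Big(t^C+\rho^2\sum_{j<L}(t/t_j)^C\,t_j^{-1/4}\sqrt{Q_j}\Big).
$$

By (10), the term $t^C$ and the summands with $t_j<t/2$ contribute $O(\sqrt{Q_L})$. For the other summands, $\sqrt{Q_j/Q_L}\le C\exp\big(-\gamma\rho^2(L-j)/(4\sqrt t)\big)$. Summing this geometric series gives a contribution $O(t^{1/4}\sqrt{Q_L})$, which proves (15).

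## Appendix D: Uniformity in the residual scaling

Let $1\le L\le N^{c_0}$. With probability tending to one, all $W^{(l)}$ have operator norm at most $C$, and all bias vectors, initial signals and the initial tangent have Euclidean norm at most $C\sqrt N$. On this event, induction in (1) bounds the norms of $h$, $v$, $\partial_\rho h$ and $\partial_\rho v$ by $Ne^{CL}$. Hence $|\partial_\rho\hat\chi|\le Ne^{CL}$. Differentiating the recursions for $K_l$ and $R_l$ likewise gives $|\partial_\rho\chi|\le e^{CL}$.

Take $q=C_1(L+\ln N)$ with $C_1$ large. There is then a grid of at most $e^q$ values of $\rho$ between which $\hat\chi-\chi$ changes by at most $1/N$. For small $c_0$ and large $N$, (14) gives $\mathbb P(\Omega^c)\le e^{-2q}$ at each grid point. By (20) and Markov's inequality, the bound

$$
|\hat\chi-\chi|\le e^2Cq^3t^C\sqrt{Q_L/N}
$$

fails at a given grid point with probability at most $2e^{-2q}$. A union bound and (10) prove (24).

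## Appendix E: Arbitrary depth

Throughout this appendix, $\omega=h_1^2$ and $\sigma_b>0$.

**Self-averaging does not return.** Fix $\rho$, let $T\ge N^{c_0}$, and set $n=\lfloor N^{c_0}/(2\rho^2)\rfloor<L$. Equations (13) and (14), applied at depth $n$ with $f=w^2$, give $[v^2]_n/Q_n\to1$ in probability.

The tangent vector $\mathbf v\in\mathbb R^N$ has conditionally isotropic Gaussian increments. The function $|\mathbf v|^{2-N}$ is superharmonic for $N\ge3$, so it defines a positive supermartingale. The probability that $|\mathbf v|$ ever falls to half its value at layer $n$ is therefore at most $2^{2-N}$. Hence $[v^2]_{L-1}\ge Q_n/8$ with probability tending to one.

Condition on the first $L-1$ layers, and let $\Gamma=\rho^2[\Psi]_{L-1}$. Then $P=\hat\chi/2=[h_1v]_L$ is a polynomial of degree at most two in Gaussian variables. With averages taken in layer $L-1$, its mean and variance are

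$$
\mu=[h_1v]+\Gamma_{13},\qquad N\operatorname{Var}P=\Gamma_{11}[v^2]+\Gamma_{33}[h_1^2]+2\Gamma_{13}[h_1v]+\Gamma_{11}\Gamma_{33}+\Gamma_{13}^2.
$$

Since $\Gamma\succeq0$, we have both $N\operatorname{Var}P\ge\Gamma_{13}^2$ and $N\operatorname{Var}P\ge\Gamma_{11}[v^2]+2\Gamma_{13}\mu$. Consequently

$$
\rho^2\sigma_b^2[v^2]\le\Gamma_{11}[v^2]\le N\operatorname{Var}P+\Gamma_{13}^2+\mu^2\le2N\,\mathbb EP^2.
$$

By (10), $Q_n/N\to\infty$, so the conditional second moment of $P$ diverges in probability. The Carbery–Wright inequality [17] states that a nonzero Gaussian polynomial of degree at most two satisfies $\mathbb P(|P|\le\eta\|P\|_2)\le C\sqrt\eta$, with $C$ independent of the dimension. Thus $|\hat\chi|\to\infty$ in probability.

**Exact mean response.** At fixed $N$ and $T$, the signal of one input has the law of the Euler scheme for the diffusion of Section III C. The coefficient $\hat G^{1/2}$ is smooth with bounded derivatives, so the scheme converges in every $L^q$.

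Let $\mathcal M(T,\mathbf h)=\mathbb E[\,|\mathbf h_T|^2/N\mid\mathbf h_0=\mathbf h]$. Passing to the limit in (16), written for one input, and then using Price's theorem gives

$$
\lim_{L\to\infty}\mathbb E\hat\chi=\partial_{k_0}\mathbb E\,\mathcal M(T,\mathbf h_0)=\tfrac12\,\mathbb E\,\nabla^2\mathcal M(T,\mathbf h_0),
$$

where $\nabla^2$ is the Laplacian. The backward equation reads $\frac12\hat G\,\nabla^2\mathcal M=\partial_T\mathcal M$, and Itô's formula gives $\partial_T\mathcal M=\mathbb E[\hat G(\mathbf h_T)\mid\mathbf h_0=\mathbf h]$. This proves (25).

**Uniformity in $T$.** We have $\sigma_b^2\le\hat G\le g$, and $\hat G(\mathbf h_0)\to G(k_0)$ in $L^1$. It therefore suffices to show that $\mathbb E\hat G(\mathbf h_T)-G(k(T))\to0$ uniformly in $T$. For $T\le N^{c_0}$ this follows from the kernel bound in (18), which is uniform in $\rho$.

For $T>N^{c_0}$ we have $G(k(T))\to g$. Any three coordinates $\xi$ of $\mathbf h$ form a three-dimensional Brownian motion, run with a clock between $\sigma_b^2T$ and $gT$. Since $1/|\xi|$ is superharmonic, optional stopping gives $\mathbb E|\xi_T|^{-1}\le CT^{-1/2}$. The function $\psi=1-\phi^2$ satisfies $\psi(\xi_1)\psi(\xi_2)\psi(\xi_3)\le C/|\xi|$. Separating the terms with repeated indices, we obtain

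$$
\mathbb E\Big(\frac1N\sum_i\psi(h_{T,i})\Big)^3\le\frac3N+\frac C{\sqrt T}.
$$

Hence $\mathbb E\hat G(\mathbf h_T)\to g$ as well, uniformly for $T>N^{c_0}$.
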